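\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fs}{F^{\mathrm{sub}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cost-Oblivious Variance Reduction with Stochastic Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which batch size distribution minimizes the running time of strongly convex finite-sum optimization. Caches, disk seeks and parallel hardware make the cost of a batch far from proportional to its size, so the answer appears to depend on the machine. We show that it hardly does. We give an accelerated variance reduction method whose batch size exceeds $b$ with probability about $b^{-1/2}$. Without any knowledge of the machine, its cost is within a factor $O(\sqrt{\log n})$ of the best worst-case cost of any randomized dimension-free first-order algorithm, where $n$ is the number of samples. This holds for every monotone subadditive cost of the batch size, every concave seek cost, block caches holding up to half the data, and all sums of these. The reason is that the method reads each of the $2^n$ subsets of the data almost as rarely as is possible. We also prove that using many batch sizes is necessary. If a batch of size $b$ costs $\sqrt b$, every method that combines one mini-batch size with full passes, including SAGA++, SVRG and Katyusha, is slower on ill-conditioned problems by a factor of at least $n^{1/6}$, up to logarithms.
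\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^p}\Big\{F(x)= f(x)+g(x)\Big\},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Here $n\ge2$, each $f_i$ is convex and $L$-smooth, and $g$ is proper, closed and $\mu$-strongly convex with a known proximal map. If the $f_i$ are strongly convex instead, we move $\frac\mu2\|x\|^2$ into $g$. We write $\kappa=L/\mu\ge1$, $x^*$ for the minimizer, and $\Fs(x)=F(x)-F(x^*)$. To reduce $\Fs$ by a factor $\epsilon$, SVRG \cite{svrg} and SAGA \cite{saga} use $O((n+\kappa)\log\frac1\epsilon)$ component gradients. Accelerated methods use $O((n+\sqrt{n\kappa})\log\frac1\epsilon)$, which is optimal for ill-conditioned problems \cite{katyusha,lanzhou,ws}.

Liu and Hsieh \cite{liuhsieh} pointed out that this count is a poor measure of time, because a sequential pass is much cheaper than $n$ random reads. They made the batch size a random variable. Their method, SAGA++, chooses between sizes $1$ and $n$ with a probability tuned to the machine. This optimizes one upper bound for one family of methods under one cost model. It leaves two questions open. What is the least running time that \emph{any} algorithm can achieve on a given machine? Does each machine need its own batch size distribution?

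We answer both questions up to a factor $O(\sqrt{\log n})$, for a broad class of machines. The answers are expressed through
\begin{equation}\label{K}
K(q)=1+\frac{\log(1/\epsilon)}{\log\big(1+(q\kappa)^{-1/2}\big)},\qquad K_R=K(|R|/n)\quad\text{for }\emptyset\ne R\subseteq[n].
\end{equation}
When $q\kappa\ge1$, $K(q)$ is of order $\sqrt{q\kappa}\log\frac1\epsilon$. Our contributions are the following.
\begin{itemize}
\item We give an accelerated method that accepts any number of batch sizes with any probabilities, and we prove an explicit linear rate for it (Theorem~\ref{th:rate}).
\item With a square-root tail for the batch size, the method touches \emph{every} subset $R$ of the data in only $O(\sqrt{\log n}\,K_R)$ rounds in expectation (Theorem~\ref{th:touch}). We call this version SqrtVR.
\item Any algorithm needs $\Omega(K_R)$ such rounds, and these lower bounds can be added over subsets (Theorem~\ref{th:lower}). This gives our main result: an explicit formula for the optimal running time, which SqrtVR attains within $O(\sqrt{\log n})$ on all our machines at once (Theorem~\ref{th:main}).
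\item If a batch of size $b$ costs $b^a$ with $0<a<1$, then every method with one mini-batch size and full passes is suboptimal by a polynomial factor, however it is tuned (Corollaries~\ref{co:tuned} and~\ref{co:few}).
\end{itemize}

\paragraph{Related Work}
The best mini-batch size for SAGA is studied in \cite{gazagnadou}. Mini-batch Katyusha \cite{katyusha} is optimal in both work and parallel depth when $\kappa\ge n$, and loopless variants let one tune the frequency of full passes \cite{loopless,liuguohan}. All of these use one mini-batch size together with full passes. For nonconvex problems, \cite{jiang} assigns different prices to three ways of selecting clients, and \cite{silage} treats sums with a given two-level grouping. Accelerated gradient sliding \cite{sliding} queries each of two prescribed summands at the rate set by its own smoothness. Theorem~\ref{th:touch} can be read as sliding for all sub-sums simultaneously. The goal of being efficient on every memory hierarchy without knowing its parameters comes from cache-oblivious algorithms \cite{frigo}. We know of no earlier guarantee of this kind for \eqref{problem}.

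Our method builds on several known ideas. Momentum towards a snapshot is from \cite{katyusha}, and its loopless analysis is from \cite{loopless}. Nested snapshots were used for nonconvex problems by Zhou, Xu and Gu \cite{snvrg}. Sampling one term of a telescoping sum is randomized multilevel Monte Carlo \cite{rheeglynn}, which \cite{beznosikov} combines with acceleration for Markovian noise. The gain from longer epochs when $n\gg\kappa$ is due to \cite{hannah}. Our lower bound uses Nesterov's chain \cite{nesterov}, split among components as in \cite{arjevani} and hidden by a random rotation as in \cite{ws,graph}.

\section{Framework: Nested Variance Reduction with Stochastic Batch Size}
A \emph{sample of nominal size} $b\in\mathbb{N}\cup\{\infty\}$ is a list $S$ of $b$ independent uniform indices if $b<n$, and is the whole set $[n]$ otherwise. We write $\nabla f_S$ for the average of $\nabla f_i$ over $S$.

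Fix $J\ge1$, nominal sizes $b_0=1,b_1,\dots,b_J$, and positive probabilities $\pi_0,\dots,\pi_J$ that sum to one. The method keeps snapshots $w_1,\dots,w_{J}$ of increasing age. We let $w_0$ be the current query point and $w_{J+1}=x_0$ be the starting point. For $1\le j\le J$ the method stores an estimate $d_j$ of $\nabla f(w_j)-\nabla f(w_{j+1})$. We also set $d_0=0$ and $d_{J+1}=\nabla f(x_0)$. Each iteration draws a level $\ell\sim\pi$ and a sample $S$ of nominal size $b_\ell$, and forms
\begin{equation}\label{gradient}
G=\sum_{j=1}^{J+1}d_j+\frac1{\pi_\ell}\Big(\nabla f_S(w_\ell)-\nabla f_S(w_{\ell+1})-d_\ell\Big).
\end{equation}

The batch size distribution and $(L,\mu)$ determine all other parameters. Put $\bar\pi_j=\sum_{i\ge j}\pi_i$ and $r_j=1/(\pi_jb_j)$ for $0\le j\le J$, and $r_{J+1}=0$. Define
\begin{gather}
s_j=r_{j-1}+r_j,\qquad s=\sum_{j=1}^{J+1}s_j,\qquad H=s+\sum_{j=1}^J\frac{s_j}{\bar\pi_j},\qquad
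\rho=\min\Big\{\frac{\pi_J}4,\frac1{6\sqrt{\kappa H}}\Big\},\label{par1}\\
\tau_j=\frac{s_j}{2s},\qquad \alpha=\frac{\rho H}{s},\qquad \gamma=\frac1{16L\rho H},\qquad c_j=\frac{\tau_j}{\bar\pi_j-\rho}\quad(j\le J).\label{par2}
\end{gather}
Note that $s\ge r_0\ge1$, $\sum_{j=1}^{J+1}\tau_j=\frac12$, and $\alpha\le\rho(1+1/\pi_J)\le\frac12$.

\begin{algorithm}[ht]
\caption{Nested Variance Reduction with Stochastic Batch Size}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0\in\operatorname{dom}g$, number of iterations $T$
\STATE $x,z,w_1,\dots,w_{J+1}\leftarrow x_0$; \quad $d_0,\dots,d_J\leftarrow0$; \quad $d_{J+1}\leftarrow\nabla f(x_0)$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE $y\leftarrow\alpha z+(\frac12-\alpha)x+\sum_{j=1}^{J+1}\tau_jw_j$; \quad $w_0\leftarrow y$
\STATE Draw $\ell\sim\pi$ and a sample $S$ of nominal size $b_\ell$; compute $G$ by \eqref{gradient}
\STATE $z^+\leftarrow\mathsf{Prox}_{\gamma g}(z-\gamma G)$; \quad $x^+\leftarrow y+\alpha(z^+-z)$
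\IF{$\ell\ge1$}
\STATE $d_\ell\leftarrow\nabla f_S(x)-\nabla f_S(w_{\ell+1})$; \quad $d_1,\dots,d_{\ell-1}\leftarrow0$; \quad $w_1,\dots,w_\ell\leftarrow x$
\ENDIF
\STATE $(x,z)\leftarrow(x^+,z^+)$
\ENDFOR
\STATE {\bfseries Output:} $\hat x=\big(x+\sum_{j=1}^Jc_jw_j\big)/\big(1+\sum_{j=1}^Jc_j\big)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} stores $O(J)$ vectors. Each iteration reads one batch, in increasing order of index, and evaluates its gradients at no more than three points. It is related to earlier methods as follows.
\begin{itemize}
\item With $J=1$ and $b_1=\infty$ it has the access pattern of SAGA++ and is a variant of loopless Katyusha.
\item The sum $\sum_jd_j$ is a nested estimator in the style of \cite{snvrg}. Its errors persist between refreshes, so it is biased given the past.
\item The last term of \eqref{gradient} removes this bias. It is a SAGA correction whose table is indexed by \emph{levels} rather than by samples.
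\end{itemize}

\section{Theoretical Analysis and New Algorithms}
Section~\ref{sec:rate} gives the convergence rate, and Section~\ref{sec:sqrt} chooses the batch size distribution. Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:time} turns both bounds into running times. All proofs are in the appendix. The symbols $O$, $\Omega$, $\Theta$ and $\lesssim$ hide absolute constants unless we say otherwise.

\subsection{Convergence rate analysis}\label{sec:rate}
Let $D(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$, and let $\E_t$ denote expectation given the state at the start of an iteration. The first lemma charges the variance to the snapshots.

\begin{lemma}\label{le:var}
At every iteration, $\E_tG=\nabla f(y)$ and
$\E\|G-\nabla f(y)\|^2\le8L\sum_{j=1}^{J+1}s_j\,\E D(w_j,y)$.
\end{lemma}

The momentum weights $\tau_j$ are chosen to cancel this variance.

\begin{lemma}\label{le:step}
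At every iteration, with $w_j$ denoting the snapshots before the refresh,
\[
\E\Big[\Fs(x^+)+\frac{\alpha(1+\gamma\mu)}{2\gamma}\|z^+-x^*\|^2\Big]
\le\E\Big[(\tfrac12-\alpha)\Fs(x)+\sum_{j=1}^{J+1}\tau_j\Fs(w_j)+\frac{\alpha}{2\gamma}\|z-x^*\|^2\Big].
\]
\end{lemma}

A Lyapunov function with one term for each snapshot then gives the rate.

\begin{theorem}\label{th:rate}
The output of Algorithm~\ref{alg} satisfies
\[
\E\Fs(\hat x)\le\Big(3(1-\rho)^T+\frac1{\rho^2b_J}\Big)\Fs(x_0).
\]
\end{theorem}

If the largest batch is a full pass, we may take $b_J=\infty$ and the second term vanishes.

\subsection{SqrtVR: one distribution for all subsets}\label{sec:sqrt}
For geometrically growing sizes, level $j$ contributes about $1/(b_j\pi_j^2)$ to $H$. So $\pi_j\approx b_j^{-1/2}$ is the rarest use of large batches that keeps each contribution bounded. Let $\chi=\lceil\sqrt{\log_2n}\rceil$ and choose
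\begin{equation}\label{law}
\begin{gathered}
J=\max\big\{1,\lceil\log_4\min\{n,\chi^2\kappa\}\rceil\big\},\\
b_j=4^j,\quad\pi_j=2^{-j-1}\quad(j<J),\qquad b_J=\lceil2^{\chi+10}\chi^2\kappa\rceil,\quad\pi_J=2^{-J}.
\end{gathered}
\end{equation}
The nominal size is then at least $4^j$ with probability $2^{-j}$ for $j\le J$. Let $A=\lceil\log_2\frac1\epsilon\rceil$ and $v=\min\{\chi,A\}$. \emph{SqrtVR} runs Algorithm~\ref{alg} for $\lceil A/v\rceil$ epochs of $T=\lceil(v+2)/\rho\rceil$ iterations. Each epoch starts from the output of the previous one.

Call each read of a batch a \emph{round}, including the full pass that opens an epoch. Let $N_R$ be the number of rounds whose batch meets the set $R$.

\begin{theorem}\label{th:touch}
Let $0<\epsilon\le\frac12$. The output of SqrtVR satisfies $\E\Fs(\hat x)\le\epsilon\Fs(x_0)$, and
\[
\E N_R\lesssim\sqrt{\log n}\;K_R\qquad\text{for every nonempty }R\subseteq[n].
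\]
\end{theorem}

The partial sum $\frac1n\sum_{i\in R}f_i$ is $(L|R|/n)$-smooth. Thus $R$ is read about as often as an accelerated method would read it if all other components were free.

\subsection{Lower bound for all randomized algorithms}\label{sec:lower}
An algorithm knows $n,L,\mu,g,x_0$ and the dimension. In round $t$ it chooses a nonempty batch $B_t\subseteq[n]$ and a nonempty finite set of points. It receives $f_i$ and $\nabla f_i$ at all these points for all $i\in B_t$. Its choices and its output may depend arbitrarily on earlier answers and on private randomness.

We require the algorithm to be \emph{dimension-free}: the total number of points is at most some finite $Q$ that does not depend on the dimension. The size of $Q$ is otherwise unrestricted. We call it an \emph{$\epsilon$-algorithm} if $\E\Fs(\hat x)\le\epsilon\Fs(x_0)$ on every instance of \eqref{problem} with the given $n,L,\mu$.

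Let $k(q)=\lceil K(q)/25\rceil$. An \emph{itinerary} consists of a density $q\in[1/n,1]$ and a sequence $(R_1,\dots,R_{k(q)})$ of subsets of $[n]$, each of size at least $qn$. A run \emph{follows} the itinerary if there are rounds $t_1<\dots<t_{k(q)}$ with $B_{t_j}\cap R_j\ne\emptyset$ for all $j$.

\begin{theorem}\label{th:lower}
Let $0<\epsilon\le2^{-12}$, and let $\nu$ be a finitely supported measure on itineraries with total mass $\|\nu\|$. For every $\epsilon$-algorithm there is an instance, with $g=\frac\mu2\|\cdot\|^2$, on which
\[
\E\,\nu(\text{itineraries followed})\ge\|\nu\|/2.
\]
\end{theorem}

For example, the itinerary $(R,\dots,R)$ gives $\E N_R=\Omega(K_R)$.

\subsection{Optimal running time under cache, disk and parallel effects}\label{sec:time}
A \emph{machine} is any finite nonnegative combination of costs of the following four kinds. In the last two, sample $i$ is stored at position $i$ and is never moved, and a round must access every sample of its batch, in any order.
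\begin{itemize}
\item \textbf{Resource cost.} Each nonempty set $R$ has a price $\omega_R\ge0$, paid in every round that touches $R$. The sets may be pages, files, clients or the leaves behind a network switch, and they may overlap.
\item \textbf{Size cost.} A round costs $c(|B_t|)$, where $c$ is positive, nondecreasing and subadditive. The choice $c(b)=\min\{b,\eta n\}$ extends the model of \cite{liuhsieh} to all batch sizes. The choice $c(b)=\lceil b/M\rceil$ models $M$ processors.
\item \textbf{Cache cost.} The data form $N\ge4$ equal blocks of consecutive samples. A sample can be accessed only while its block is in a cache, which starts empty and holds at most $N/2$ blocks. Each load costs $1$.
\item \textbf{Seek cost.} A head starts at a fixed position in $[n]$. Moving it a distance $l$ costs $\phi(l)$, where $\phi$ is concave and nondecreasing with $\phi(0)=0$.
\end{itemize}
Let $\OPT$ be the infimum, over $\epsilon$-algorithms that know the machine, of the worst-case expected cost. Cache and seek costs depend on the history of the run. Even so, every machine behaves like a resource cost for our purposes.

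\begin{lemma}\label{le:profile}
Every machine has an explicit \emph{profile} of weights $\omega_R\ge0$, independent of $\kappa$ and $\epsilon$, with the following properties.
\begin{itemize}
\item[(U)] A run that reads each batch in increasing order costs $O(\sum_R\omega_RN_R)$.
\item[(L)] There is a finitely supported measure $\nu$ on itineraries with $\|\nu\|=\Omega(\sum_R\omega_RK_R)$ such that every run costs at least $\nu(\text{itineraries followed})-\|\nu\|/4$.
\end{itemize}
\end{lemma}

Combining (U) with Theorem~\ref{th:touch}, and (L) with Theorem~\ref{th:lower}, proves our main result.

\begin{theorem}\label{th:main}
Let $n\ge2$, $\kappa\ge1$ and $0<\epsilon\le2^{-12}$. On every machine with profile $\omega$,
\[
\sum_R\omega_RK_R\;\lesssim\;\OPT\;\le\;\E[\text{cost of SqrtVR}]\;\lesssim\;\sqrt{\log n}\,\sum_R\omega_RK_R .
\]
In particular SqrtVR, which does not know the machine, has expected cost $O(\sqrt{\log n})\cdot\OPT$.
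\end{theorem}

When a size cost is known, tuning $\pi$ often removes the logarithm.

\begin{corollary}[Known size cost]\label{co:tuned}
Let $\kappa\ge n$ and $\epsilon\le2^{-12}$. For a size cost $c$, put $\theta_j=2^{-j}c(\min\{4^j,n\})$ for $0\le j\le\lceil\log_4n\rceil$. Then
\[
\sum_j\theta_j\;\lesssim\;\frac{\OPT}{\sqrt\kappa\log(1/\epsilon)}\;\lesssim\;\Big(\sum_j\theta_j^{2/3}\Big)^{3/2}.
\]
Algorithm~\ref{alg} attains the upper bound with $\pi_j\propto2^{-j}\theta_j^{-1/3}$.
\end{corollary}

The next result depends only on the batch sizes that a method uses, and not on its update rule. Part (a) covers SAGA++ and the mini-batch versions of SAGA, SVRG and Katyusha.

\begin{corollary}[Few batch sizes are not enough]\label{co:few}
Let $\kappa\ge n$ and $\epsilon\le2^{-12}$. Suppose that the batch sizes of an $\epsilon$-algorithm lie in a fixed set of $k$ values, one of which is $n$.
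\begin{itemize}
\item[(a)] If $k\le2$ and $c(b)=b^a$ with $0<a<1$, its worst-case expected cost is $\Omega(n^{a^2/(1+a)}\sqrt\kappa\log\frac1\epsilon)$.
\item[(b)] If $c(b)=\sqrt b$, its worst-case expected cost is $\Omega(n^{1/(4k-2)}\sqrt\kappa\log\frac1\epsilon)$.
\end{itemize}
\end{corollary}

By (b), a method that is within a polylogarithmic factor of $\OPT$ on every machine needs $\Omega(\log n/\log\log n)$ different batch sizes.

\subsection{Extension: unequal smoothness constants}
Suppose $f_i$ is $L_i$-smooth with $L_i>0$. Put $L=\frac1n\sum_iL_i$, $q_i=L_i/(nL)$, $q(R)=\sum_{i\in R}q_i$ and $n'=1/\min_iq_i$. Sample index $i$ with probability $q_i$ and weight its gradient by $1/(nq_i)$. Use the exact gradient when the nominal size is at least $n'$, and replace $n$ by $n'$ in $\chi$ and \eqref{law}.

Theorems~\ref{th:rate}--\ref{th:lower} then hold with $q(R)$ in place of $|R|/n$ and $\log n'$ in place of $\log n$. The proofs need two substitutions. In \eqref{V}, the $i$-th term of $V$ has weight $1/(n^2q_i)$. In \eqref{hard}, the factor $n/|R_j|$ becomes $nq_i/q(R_j)$.

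\section{Examples}
Table~\ref{tab} evaluates our bounds. They are theoretical, and we report no experiments. The size-cost rows follow from Corollary~\ref{co:tuned} by summing over $j$. The first row is classical, and suitably tuned versions of Katyusha attain the upper bounds in the next two. In the three rows for power costs, Algorithm~\ref{alg} is polynomially faster than every method covered by Corollary~\ref{co:few}(a).

\begin{table}[ht]
\centering
\caption{Cost divided by $\sqrt\kappa\log(1/\epsilon)$, for $\kappa\ge n$. Constants may depend on $a$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Machine & Best algorithm & One mini-batch size and full passes\\
\midrule
$c(b)=b$ & $\Theta(\sqrt n)$ & optimal\\
$c(b)=\min\{b,\eta n\}$, $\frac1n\le\eta\le1$ & $\Theta(\sqrt{\eta n})$ & optimal\\
$c(b)=\lceil b/M\rceil$ & $\Theta(1+\sqrt n/M)$ & optimal\\
$c(b)=b^a$, $0<a<\frac12$ & $\Theta(1)$ & $\Omega(n^{a^2/(1+a)})$\\
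$c(b)=\sqrt b$ & $\Omega(\log n)$, $O(\log^{3/2}n)$ & $\Omega(n^{1/6})$\\
$c(b)=b^a$, $\frac12<a<1$ & $\Theta(n^{a-1/2})$ & $\Omega(n^{a^2/(1+a)})$\\
Seek, $\phi(l)=\sqrt l$ & $\Omega(\sqrt n\log n)$, $O(\sqrt n\log^{3/2}n)$ & not analyzed\\
\bottomrule
\end{tabular}
\end{table}

The last row uses a standard model of short disk seeks \cite{disk}. An evenly spread batch of size $b$ then costs about $\sqrt{nb}$, which is one reason to care about square-root costs. The profile from Appendix~\ref{app:profile} gives weight $\Theta(a^{-3/2})$ to each cyclic interval of length $a<\lfloor n/2\rfloor$, and weight $\Theta(n^{-1/2})$ to each one of length $\lfloor n/2\rfloor$. Hence $\sum_R\omega_R\sqrt{|R|/n}=\Theta(\sqrt n\log n)$, and Theorem~\ref{th:main} gives the entry. Up to logarithms, SqrtVR is as fast on this disk as an optimal method is with unit-cost random access.

\section{Conclusions and Discussions}
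A square-root tail for the batch size, combined with one snapshot per scale, is near-optimal under size, resource, cache and seek costs simultaneously. Knowledge of the machine can improve the worst-case cost by at most a factor $O(\sqrt{\log n})$.

We do not know whether this factor is necessary. Our lower bounds also have a definite scope. They concern dimension-free first-order algorithms and general convex components. For costs that depend on location, they assume a fixed worst-case layout. Rearranging the data, or exploiting low dimension or the structure of linear models, can allow faster methods.

\begin{thebibliography}{99}
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
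\bibitem{beznosikov} A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938, 2023.
\bibitem{saga} A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
\bibitem{frigo} M. Frigo, C. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. \emph{FOCS}, 1999.
\bibitem{gazagnadou} N. Gazagnadou, R. Gower and J. Salmon. Optimal mini-batch and step sizes for SAGA. \emph{ICML}, 2019.
\bibitem{hannah} R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. \emph{NeurIPS}, 2018.
\bibitem{hongkung} J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. \emph{STOC}, 1981.
\bibitem{jiang} X. Jiang, A. Rodomanov and S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.
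\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem{loopless} D. Kovalev, S. Horv\'ath and P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. \emph{ALT}, 2020.
\bibitem{sliding} G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. \emph{Computational Optimization and Applications}, 2022.
\bibitem{lanzhou} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming}, 2018.
\bibitem{liuguohan} H. Liu, T. Guo and C. Han. Relating checkpoint update probabilities to momentum parameters in single-loop variance reduction methods. arXiv:2601.02899, 2026.
\bibitem{liuhsieh} X. Liu and C.-J. Hsieh. Fast variance reduction method with stochastic batch size. \emph{ICML}, 2018. arXiv:1808.02169.
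\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{rheeglynn} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 2015.
\bibitem{disk} C. Ruemmler and J. Wilkes. An introduction to disk drive modeling. \emph{IEEE Computer}, 1994.
\bibitem{silage} I. Sokolov, L. Condat and P. Richt\'arik. SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums. arXiv:2606.15832, 2026.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{graph} B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.
\bibitem{snvrg} D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811, 2018.
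\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Appendix}

\subsection{Proof of Lemma~\ref{le:var}}
A convex $L$-smooth function $h$ satisfies $\|\nabla h(x)-\nabla h(y)\|^2\le2L\,(h(x)-h(y)-\ip{\nabla h(y)}{x-y})$ \cite[Theorem 2.1.5]{nesterov}. Hence
\begin{equation}\label{V}
V(x,y):=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\,D(x,y).
\end{equation}
For a fresh sample of nominal size $b$, the vector $\nabla f_S(x)-\nabla f_S(y)$ has mean $\nabla f(x)-\nabla f(y)$ and variance at most $V(x,y)/b$. Since $d_0=0$ and $d_{J+1}=\nabla f(w_{J+1})$,
\[
\E_tG=\sum_{j=1}^{J+1}d_j+\sum_{j=0}^J\big(\nabla f(w_j)-\nabla f(w_{j+1})-d_j\big)=\nabla f(y).
\]

Write $V_j=V(w_j,w_{j+1})$. For $1\le j\le J$ let
\[
e_j=d_j-\nabla f(w_j)+\nabla f(w_{j+1}),\qquad U_j=\|e_j\|^2-V_j/b_j.
\]
Initially $U_j=0$. One iteration changes $U_j$ as follows.
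\begin{itemize}
\item If $\ell<j$, then $d_j,w_j,w_{j+1}$ are unchanged, and so is $U_j$.
\item If $\ell=j$, then $d_j$ becomes a fresh estimate at the points $x$ and $w_{j+1}$, which were fixed before $S$ was drawn. So the new $U_j$ has nonpositive conditional mean.
\item If $\ell>j$, then $w_j=w_{j+1}$ and $d_j=0$ after the refresh. So the new $U_j$ is zero.
\end{itemize}
Thus $\E_tU_j^+\le(1-\bar\pi_j)U_j$. By induction, $\E\|e_j\|^2\le\E V_j/b_j$ at every iteration.

The conditional variance of $G$ is at most the second moment of the last term in \eqref{gradient}. Therefore
\[
\E\|G-\nabla f(y)\|^2\le\frac{\E V_0}{\pi_0}+\sum_{j=1}^J\frac{\E V_j/b_j+\E\|e_j\|^2}{\pi_j}\le2\sum_{j=0}^Jr_j\E V_j .
\]
Finally, $V_j\le2V(w_j,y)+2V(w_{j+1},y)\le4L\,(D(w_j,y)+D(w_{j+1},y))$ and $D(w_0,y)=0$. Collecting the coefficient of each $D(w_j,y)$ proves the lemma.

\subsection{Proof of Lemma~\ref{le:step}}
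The point $x^+=\alpha z^++(\frac12-\alpha)x+\sum_j\tau_jw_j$ is a convex combination. In particular $x$, $z$ and $w_1,\dots,w_{J+1}$ stay in $\operatorname{dom}g$. Let $h(\cdot)=f(y)+\ip{\nabla f(y)}{\cdot-y}$. Smoothness gives $f(x^+)\le h(x^+)+\frac{L\alpha^2}2\|z^+-z\|^2$. Moreover,
\[
h(x)\le f(x),\qquad h(w_j)=f(w_j)-D(w_j,y),\qquad h(z^+)\le f(x^*)+\ip{\nabla f(y)}{z^+-x^*}.
\]
The point $z^+$ minimizes the $(\mu+1/\gamma)$-strongly convex function $\ip G\cdot+g+\frac1{2\gamma}\|\cdot-z\|^2$, so
\[
\ip G{z^+-x^*}+g(z^+)-g(x^*)\le\frac{\|z-x^*\|^2-\|z^+-z\|^2-(1+\gamma\mu)\|z^+-x^*\|^2}{2\gamma}.
\]
Put $e=G-\nabla f(y)$. Since $h$ is affine and $g$ is convex, these inequalities combine to
\begin{align*}
\Fs(x^+)&+\frac{\alpha(1+\gamma\mu)}{2\gamma}\|z^+-x^*\|^2
\le(\tfrac12-\alpha)\Fs(x)+\sum_j\tau_j\Fs(w_j)+\frac\alpha{2\gamma}\|z-x^*\|^2\\
&-\sum_j\tau_jD(w_j,y)-\alpha\ip e{z-x^*}-\alpha\ip e{z^+-z}-\frac{\alpha(1-L\alpha\gamma)}{2\gamma}\|z^+-z\|^2 .
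\end{align*}
We have $L\alpha\gamma=1/(16s)\le\frac12$, so Young's inequality bounds the last two terms by $\alpha\gamma\|e\|^2$. By Lemma~\ref{le:var}, $\E\ip e{z-x^*}=0$ and $\alpha\gamma\,\E\|e\|^2\le\sum_j\tau_j\E D(w_j,y)$. Hence the second line has nonpositive expectation.

\subsection{Proof of Theorem~\ref{th:rate}}
Define
\[
\mathcal L=\Fs(x)+\sum_{j=1}^Jc_j\Fs(w_j)+\frac{\alpha(1+\gamma\mu)}{2\gamma}\|z-x^*\|^2,\qquad W=1+\sum_{j=1}^Jc_j .
\]
Since $\rho\le\bar\pi_j/4$, we have $\tau_j/\bar\pi_j\le c_j\le2\tau_j/\bar\pi_j$. Also $\sum_{j=1}^J\tau_j/\bar\pi_j=(H-s)/(2s)$. Therefore
\begin{equation}\label{W}
\frac{\alpha}{2\rho}=\frac H{2s}\le W\le\frac Hs=\frac\alpha\rho .
\end{equation}
For $1\le j\le J$ the refresh rule gives $\E_t\Fs(w_j^+)=\bar\pi_j\Fs(x)+(1-\bar\pi_j)\Fs(w_j)$. Add these identities, with weights $c_j$, to Lemma~\ref{le:step}. We check the coefficients in the resulting bound on $\E\mathcal L^+$.
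\begin{itemize}
\item For $j\le J$, the coefficient of $\Fs(w_j)$ is $\tau_j+c_j(1-\bar\pi_j)=(1-\rho)c_j$.
\item Since $c_j\bar\pi_j=\tau_j+\rho c_j$, the coefficient of $\Fs(x)$ is at most $1-\alpha+\rho(W-1)$. By \eqref{W} this is at most $1-\rho$.
\item The distance term is multiplied by $1/(1+\gamma\mu)$. This is at most $1-\rho$, because $\gamma\mu=1/(16\kappa\rho H)\ge2\rho$ and $\rho\le\frac14$.
\end{itemize}
Hence $\E\mathcal L^+\le(1-\rho)\E\mathcal L+\tau_{J+1}\Fs(x_0)$.

Strong convexity gives $\|x_0-x^*\|^2\le2\Fs(x_0)/\mu$. So the initial value of $\mathcal L$ is at most $(W+\frac\alpha{2\rho}+\alpha)\Fs(x_0)\le3W\Fs(x_0)$. Convexity gives $\Fs(\hat x)\le\mathcal L/W$ at the end of the run. Unrolling the recursion,
\[
\E\Fs(\hat x)\le\Big(3(1-\rho)^T+\frac{\tau_{J+1}}{\rho W}\Big)\Fs(x_0).
\]
The theorem follows from $W\ge1$ and $\tau_{J+1}\le r_J\le1/(\rho b_J)$.

\subsection{Proof of Theorem~\ref{th:touch}}
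Under \eqref{law} we have $J\le\chi^2$, $4^J\le4\chi^2\kappa\le b_J$, $\bar\pi_j=2^{-j}$ and $r_j\le2^{1-j}$. Hence $s\le6$, $s_j\le6\cdot2^{-j}$ and $H\le6+6J\le12\chi^2$. It follows that $\rho^{-2}\le432\chi^2\kappa$. By Theorem~\ref{th:rate}, each epoch multiplies the expected gap by at most
\[
3e^{-v-2}+2^{-\chi-1}\le2^{-v}.
\]
This proves the accuracy claim. There are at most $1+A/\chi$ epochs and $O(A\chi\sqrt\kappa)$ iterations in total.

Let $q=|R|/n\ge1/n$. A sample of nominal size $b$ meets $R$ with probability at most $\min\{1,bq\}$. Splitting the following sum at $2^j=q^{-1/2}$ gives
\begin{equation}\label{geom}
\sum_{j\ge0}2^{-j}\min\{1,4^jq\}\le4\sqrt q .
\end{equation}
So the levels below $J$ contribute $O(A\chi\sqrt{q\kappa})$ to $\E N_R$. If $n\le\chi^2\kappa$, then $\pi_J\le n^{-1/2}\le\sqrt q$, and level $J$ obeys the same bound. Otherwise $\pi_J\le1/(\chi\sqrt\kappa)$. Since $b_J=O(4^\chi\kappa)$, level $J$ then contributes $O(A\min\{1,4^\chi q\kappa\})$. Adding the opening passes, we obtain
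\[
\E N_R\lesssim1+A\Big(\frac1\chi+\chi\sqrt{q\kappa}+\min\{1,4^\chi q\kappa\}\Big).
\]

Let $\lambda=\log(1+(q\kappa)^{-1/2})$. It remains to show that each term in the parentheses is $O(\chi/\lambda)$. For the first, use $\lambda\le\log(1+\sqrt n)\lesssim\chi^2$. For the second, use $\lambda\le(q\kappa)^{-1/2}$. If $q\kappa\ge16^{-\chi}$, then $\lambda\lesssim\chi$, so the third term is at most $1\lesssim\chi/\lambda$. Otherwise the third term is at most $4^{-\chi}\le1/\chi$. Thus $\E N_R\lesssim1+\chi A/\lambda\lesssim\chi K_R$.

\subsection{Proof of Theorem~\ref{th:lower}}
Normalize $\|\nu\|=1$. We use one block of variables $x_\sigma\in\mathbb{R}^{p_0}$ for each itinerary $\sigma$ in the support of $\nu$. Each $f_i$ is a sum of functions of the separate blocks, $g=\frac\mu2\|\cdot\|^2$, and $x_0=0$. We choose a large integer $m$, then a small $\delta>0$, and finally a large $p_0$.

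\paragraph{Step 1: a quadratic chain.}
Fix $\sigma=(R_1,\dots,R_k)$ with density $q$ and mass $\nu_\sigma$. We drop the block subscript from $x$. Let $\lambda=qL/9$, and let $\zeta\in(0,1)$ solve $\lambda(1-\zeta)^2=\mu\zeta$. Then
\[
\zeta^{-1/2}=\zeta^{1/2}+3(q\kappa)^{-1/2}\le\big(1+(q\kappa)^{-1/2}\big)^3.
\]
We have $k-1\le(K(q)-1)/24$. This is trivial for $k=1$, and otherwise it follows from $K(q)>25$ and $k-1<K(q)/25$. By \eqref{K},
\begin{equation}\label{zeta}
\zeta^{2(k-1)}\ge\sqrt\epsilon\ge64\epsilon .
\end{equation}

Choose $m\ge2$ so that $m\ge k$ and $\zeta^{2(m-k+1)}\le\frac12$ in every block. Extend each itinerary by $R_j=[n]$ for $k<j\le m+1$. Draw a uniformly random orthonormal frame $v_1,\dots,v_m$, independently in each block. Put $u_j=v_j-v_{j-1}$ for $2\le j\le m$, and $u_{m+1}=\sqrt{1-\zeta}\,v_m$. Then $\|u_j\|\le\sqrt2$ and $\sum_j\ip{u_j}x^2\le4\|x\|^2$.

Define $a>0$ by $\mu a^2=2(1-\zeta)\nu_\sigma$, let $\beta=\mu a/(1-\zeta)$, and set
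\[
\Phi_\sigma(x)=\frac\mu2\|x\|^2-\beta\ip{v_1}x+\frac\lambda2\sum_{j=2}^{m+1}\ip{u_j}x^2 .
\]
Substitution shows that the gradient vanishes at $x^\circ=a\sum_{j=1}^m\zeta^{j-1}v_j$. So $\min\Phi_\sigma=-\beta a/2=-\nu_\sigma$. Let $P$ be the projection onto the span of $v_k,\dots,v_m$. By \eqref{zeta},
\[
\frac\mu2\|Px^\circ\|^2=\nu_\sigma\zeta^{2(k-1)}\frac{1-\zeta^{2(m-k+1)}}{1+\zeta}\ge16\epsilon\nu_\sigma .
\]
If $\|Px\|\le\delta\sqrt m\|x\|$, the triangle inequality gives $\|Px^\circ\|\le(1+\delta\sqrt m)\|x-x^\circ\|+\delta\sqrt m\|x^\circ\|$. The norms of $x^\circ$ and $Px^\circ$ do not depend on the frame or on $p_0$. So for all small enough $\delta$ we get $\|x-x^\circ\|^2\ge\frac12\|Px^\circ\|^2$. By strong convexity,
\begin{equation}\label{tail}
\|Px\|\le\delta\sqrt m\|x\|\quad\Longrightarrow\quad\Phi_\sigma(x)+\nu_\sigma\ge8\epsilon\nu_\sigma .
\end{equation}

\paragraph{Step 2: the components.}
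For $\|u\|\le\sqrt2$ let
\[
\psi_u(x)=\tfrac12\big(|\ip ux|-\delta\|x\|\big)_+^2+\delta\|x\|^2 .
\]
This function is continuously differentiable. On the cone $|\ip ux|\le\delta\|x\|$, its value and gradient equal those of $\delta\|x\|^2$. Along any line it is twice differentiable except at finitely many points. Outside the cone, with $\bar x=x/\|x\|$, its second derivative in a unit direction $h$ is
\[
\big(\pm\ip uh-\delta\ip{\bar x}h\big)^2-\delta\big(|\ip u{\bar x}|-\delta\big)\big(1-\ip{\bar x}h^2\big)+2\delta .
\]
So for $\delta\le1$ the second derivative, where it exists, lies in $[0,\,2\ip uh^2+4\delta]$. Also,
\[
0\le\tfrac12\ip ux^2-\tfrac12\big(|\ip ux|-\delta\|x\|\big)_+^2\le\sqrt2\,\delta\|x\|^2,
\]
which gives $|\psi_u(x)-\frac12\ip ux^2|\le\delta\|x\|^2$.

The contribution of block $\sigma$ to $f_i$ is
\begin{equation}\label{hard}
-\frac{n\,\mathbf 1\{i\in R_1\}}{|R_1|}\,\beta\ip{v_1}x+\lambda\sum_{j=2}^{m+1}\frac{n\,\mathbf 1\{i\in R_j\}}{|R_j|}\,\psi_{u_j}(x).
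\end{equation}
For $\delta\le1/(4m)$, its second derivatives in unit directions lie between $0$ and $\frac\lambda q(8+4m\delta)\le L$. Hence every $f_i$ is convex and $L$-smooth.

Now let $x$ denote the full vector, and put $\Gamma(x)=\sum_\sigma(\Phi_\sigma(x_\sigma)+\nu_\sigma)$. This function is $\mu$-strongly convex, with minimum $0$ and $\Gamma(0)=1$. So $\|x\|^2\le\frac4\mu(\Gamma(x)+1)$. With $\xi=4\kappa m\delta$ we get
\[
|F(x)-(\Gamma(x)-1)|\le Lm\delta\|x\|^2\le\xi(\Gamma(x)+1).
\]
Take $\delta$ so small that $\xi\le\epsilon/4$. Then $|F(x^*)+1|\le\xi$, $\Fs(0)\le1+\xi$ and $\Fs(x)\ge(1-\xi)\Gamma(x)-2\xi$. Thus, for every choice of frames, the output of an $\epsilon$-algorithm satisfies
\begin{equation}\label{gap}
\E\,\Gamma(\hat x)\le\frac{\epsilon(1+\xi)+2\xi}{1-\xi}\le2\epsilon .
\end{equation}

\paragraph{Step 3: the frames stay hidden.}
In each block, let the \emph{progress} $l_t$ be the length of the longest prefix of the extended itinerary followed by $B_1,\dots,B_t$. It increases by one exactly when $B_t$ meets $R_{l_{t-1}+1}$. Call $v_j$ \emph{released} after round $t$ if $j\le l_t$.

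Run the algorithm against a modified oracle, which in round $t$ replaces $\psi_{u_j}$ by $\delta\|\cdot\|^2$ for all $j>l_t$. The linear term of \eqref{hard} is seen only if $B_t$ meets $R_1$, and then $l_t\ge1$. So the answers involve only released vectors.

Condition on the private randomness and on the vectors released before round $t$. These determine $B_t$, the query points of round $t$, and which vectors are released next. By induction on $t$, the unreleased vectors of each block form a uniformly random frame orthogonal to its released vectors. Thus, for a query point $x$ of round $t$ and a vector $v_j$ of block $\sigma$ that is unreleased before that round, Markov's inequality gives
\[
\Prob\Big(|\ip{v_j}{x_\sigma}|>\frac\delta2\|x_\sigma\|\Big)\le\frac4{\delta^2(p_0-m)} .
\]
The same bound holds for the output and the vectors that are never released. There are at most $Q+1$ points, $m$ vectors per block and finitely many blocks. So for large $p_0$, with probability at least $\frac34$, none of these inequalities occurs. Call this event $\mathcal G$.

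On $\mathcal G$ the modified answers equal the true ones. To see this, consider a replaced term $j>l_t$ that occurs in $f_i$ for some $i\in B_t$. Then $B_t$ meets $R_j$. We cannot have $j=l_{t-1}+1$, since that would give $l_t=j$. Hence $j-1>l_{t-1}$, and $u_j$ involves only vectors that are unreleased before round $t$. On $\mathcal G$ this gives $|\ip{u_j}{x_\sigma}|\le\delta\|x_\sigma\|$, so the replacement changes neither the value nor the gradient. By induction, the true run and the modified run coincide on $\mathcal G$.

\paragraph{Step 4: conclusion.}
If $\sigma$ is not followed, then $v_k,\dots,v_m$ are never released. On $\mathcal G$, implication \eqref{tail} then applies to $\hat x_\sigma$. So $\Gamma(\hat x)\ge8\epsilon\,\nu(\text{not followed})$ on $\mathcal G$. By \eqref{gap},
\[
\E\,\nu(\text{not followed})\le\frac{2\epsilon}{8\epsilon}+\Prob(\mathcal G^c)\le\frac12 .
\]
This expectation includes the random frames, so the bound holds for some fixed choice of them.

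\subsection{Proof of Lemma~\ref{le:profile}}\label{app:profile}
Properties (U) and (L) are preserved, with the same constants, under nonnegative combinations of costs, profiles and measures. So we treat the four kinds of cost separately. We use the fact that a concave nondecreasing function on $\{0,\dots,h\}$ that vanishes at $0$ can be written as
\begin{equation}\label{concave}
l\mapsto\sum_{a=1}^h\lambda_a\min\{l,a\},\qquad\lambda_a\ge0.
\end{equation}
Here $\lambda_h$ is the last slope, and $\lambda_a$ is the drop in slope at $a<h$.

\paragraph{Resource cost.}
The profile is the list of prices, and (U) is an identity. For (L), give mass $\omega_Rk(|R|/n)$ to the itinerary $(R,\dots,R)$ of density $|R|/n$. Following it forces $N_R\ge k(|R|/n)$.

\paragraph{Size cost.}
Let $\hat c(0)=0$ and $\hat c(b)=\min_{a\in[n]}c(a)(1+b/a)$ for $b\ge1$. This function is concave and nondecreasing. Since $c(b)\le\lceil b/a\rceil c(a)$, we have $c\le\hat c\le2c$ on $[n]$. Expand $\hat c$ by \eqref{concave} with $h=n$.

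Let $Y_a$ be a random set that contains each index independently with probability $1/a$. For $|B|=b$,
\[
(1-e^{-1})\min\{a,b\}\le a\,\Prob(Y_a\cap B\ne\emptyset)\le\min\{a,b\}.
\]
Put $\omega_R=\sum_a\lambda_a\,a\,\Prob(Y_a=R)$. The resource cost of every batch is then within a factor $2$ of its size cost, so the previous case applies.

\paragraph{Cache cost.}
Give weight $1$ to each block. Reading in increasing order loads each touched block at most once per round, which proves (U).

For (L), let $k=k(1/N)$, and let $\nu$ be $Nk/64$ times the uniform distribution on sequences of $k$ blocks. It suffices to show that a fixed run with $X$ loads follows a uniform sequence with probability at most $\frac14+64X/(Nk)$. The first block must be loaded at some time, so the probability is at most $X/N$. This settles the case $k<48$. The case $X\ge Nk/64$ is trivial.

In the remaining case, cut the run into phases of $\lfloor N/4\rfloor\ge N/8$ loads, the last possibly shorter, as in \cite{hongkung}. There are at most $8X/N\le k/8$ cuts. At most $3N/4$ distinct blocks are accessed in any phase. Append empty phases at the end.

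Scan the random sequence with a pointer that starts at the first phase. Advance the pointer by one whenever the next block is not accessed in the current phase. If the run follows the sequence, then by induction the pointer never passes the phase of the matching access. So it advances at most $k/8$ times. However, each step advances it with conditional probability at least $\frac14$. By Chebyshev's inequality, the probability of following the sequence is at most
\[
\Prob\big(\mathrm{Bin}(k,\tfrac14)\le k/8\big)\le12/k\le\tfrac14 .
\]

\paragraph{Seek cost.}
Expand $\phi$ by \eqref{concave} with $h=\lfloor n/2\rfloor\ge n/3$. For each $a\le h$, give weight $\lambda_a$ to each of the $n$ cyclic intervals of length $a$.

Let a batch have cyclic gaps $l_1,\dots,l_b$, which sum to $n$. It meets exactly $\sum_i\min\{l_i,a\}$ intervals of length $a$. So its resource cost is $\sum_i\phi(\min\{l_i,h\})\ge\frac13\sum_i\phi(l_i)$. Moving to its first sample costs at most $\phi(n)\le\sum_i\phi(l_i)$. Sweeping through the batch costs at most $\sum_i\phi(l_i)$ as well. This proves (U).

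Two positions at cyclic distance $l$ are separated by exactly $2\min\{l,a\}$ intervals of length $a$. Their ordinary distance is at least $l$. So each move costs at least half the total weight of the intervals that separate its endpoints.

For an interval $R$, take the itinerary of density $|R|/n$ that alternates between $R$ and its complement, starting with the set that does not contain the initial head position. This is a valid itinerary because $|R|\le n/2$. Following it requires at least $k(|R|/n)$ moves whose endpoints are separated by $R$. Giving it mass $\frac12\omega_Rk(|R|/n)$ proves (L).

\subsection{Proof of Corollaries~\ref{co:tuned} and~\ref{co:few}}
\paragraph{Corollary~\ref{co:tuned}.}
Let $\omega$ be the profile of $c$. Applying (U) to a uniformly random batch of size $\min\{4^j,n\}$ gives
\[
2^j\theta_j\lesssim\sum_R\omega_R\min\{1,4^j|R|/n\}.
\]
By \eqref{geom}, $\sum_j\theta_j\lesssim\sum_R\omega_R\sqrt{|R|/n}$. Since $K(q)\ge\sqrt{q\kappa}\log\frac1\epsilon$, Theorem~\ref{th:main} gives the lower bound.

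For the upper bound take $J=\lceil\log_4n\rceil$, $b_j=4^j$ for $j<J$, and $b_J=\infty$. Put $a_j=1/(2^j\pi_j)$ and $\Lambda=\sum_{j=0}^Ja_j^2$. Then $s\le2\Lambda$ and $s_j/\bar\pi_j\le2a_{j-1}a_j+a_j^2$, so $H\le5\Lambda$. Also $1/\pi_J\le2^J\sqrt\Lambda\le2\sqrt{\kappa\Lambda}$. By Theorem~\ref{th:rate}, $O(\sqrt{\kappa\Lambda}\log\frac1\epsilon)$ iterations suffice.

Let $\Sigma=\sum_j\theta_j^{2/3}$ and $\pi_j=2^{-j}\theta_j^{-1/3}/Z$, where $Z$ normalizes. Then $\Lambda=Z^2\Sigma$, and an iteration has expected cost at most $\sum_j\pi_j2^j\theta_j=\Sigma/Z$. The opening pass costs $2^J\theta_J\le2\sqrt\kappa\,\Sigma^{3/2}$. The total is $O(\Sigma^{3/2}\sqrt\kappa\log\frac1\epsilon)$.

\paragraph{Corollary~\ref{co:few}.}
For real $m\in[1,n]$, the size cost $\min\{b,m\}$ has $\max_j\theta_j\ge\sqrt m/2$. Suppose that $c(b)\ge t\min\{b,m\}$ for every size $b$ that the algorithm uses. Then, by Corollary~\ref{co:tuned}, its worst-case expected cost under $c$ is $\Omega(t\sqrt{m\kappa}\log\frac1\epsilon)$.

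For (a), let the sizes be $b$ and $n$. Both $(t,m)=(b^a,1)$ and $(t,m)=(b^{a-1},n^ab^{1-a})$ satisfy the condition. The resulting values of $t\sqrt m$ are $b^a$ and $n^{a/2}b^{(a-1)/2}$. The first is at least $n^{a^2/(1+a)}$ when $b\ge n^{a/(1+a)}$, and the second is at least this large otherwise.

For (b), let $r=\log n/(2k-1)$. The logarithms of the sizes are $k$ points of $[0,\log n]$, and one of them is the right endpoint. So either the smallest point is at least $r$, or two consecutive points are at least $2r$ apart. In both cases there is $m\in[1,n]$ with $|\log m-\log b|\ge r$ for every size $b$ used. Then $\sqrt b\ge e^{r/2}m^{-1/2}\min\{b,m\}$ for these sizes. This gives $t\sqrt m=e^{r/2}=n^{1/(4k-2)}$.

\end{document}
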